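# Reward Attacks on Non-stationary Bandits: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the main result of Yang, Liu and Lai on reward attacks against restarting bandit algorithms. The result says that an attacker can make the victim pull a target arm in almost every round at sublinear cost, and it is stated for three scenarios. We obtain the cost bounds for all three from one counting inequality, which is linear in the number of times the attacker resets its counter. The assumptions are unchanged, and the bounds for the first scenario improve. We also prove the accompanying lower bound on the cost in a few lines. Separately, we verify the regret assumption for Rexp3 and show that a convention in it cannot be dropped.**

***Index Terms*—bandit, non-stationary reward, reward attack, attack cost**

## I. Introduction

A multi-armed bandit algorithm learns only from the rewards it is shown, so an attacker who edits those rewards can steer it. Jun et al. [2] and Liu and Shroff [3] showed that this can be done cheaply in stationary environments. Ma and Zhou [4] treated general no-regret victims. Their attack gives zero reward to every non-target arm and keeps the target's reward above a slowly decreasing floor.

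In a non-stationary environment, an algorithm such as *Rexp3* [5] restarts from time to time and must be steered again after each restart. Yang, Liu and Lai [1] handle this by resetting the floor. Their main result consists of Theorems III.1–III.3 of [1], the last of which allows unequal batches that are unknown to the attacker.

The proofs in [1] are the simplest that we know of, and they use two different arguments. The first scenario follows [4], with a rearrangement, several integral comparisons and Bernoulli's inequality. The other two argue that the cost is largest when the non-target pulls are evenly spaced. That argument replaces random counts by their means, handles groups of non-integer length, and assumes that target pulls are in the majority.

Our proof needs no worst-case arrangement. We fix a threshold and pay it in every round. What remains to be paid is at most the area between the floor and the threshold, once per reset. This bound is linear in the number of resets, so its expectation is immediate. The three scenarios differ only in the choice of threshold.

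The ingredients are classical. We count non-target pulls by dividing the regret by the smallest reward gap, as in [4, Section 4.1] and in the last two scenarios of [1]. Splitting a quantity into a threshold and an excess is a standard device, used for example by Lai and Robbins [6]. Our two example victims follow a fixed rule until a test fails and then fall back on an adversarial algorithm, a pattern used by Bubeck and Slivkins [7].

Compared with [1], this paper contributes: 1) a single proof of the three attack theorems, which uses no outside result; 2) a pathwise proof of the cost lower bound, which avoids the lemma of [4] that [1] invokes; 3) two propositions that clarify the regret assumption, neither of which is needed for 1) or 2). The defense algorithm of [1] is a separate result and is not treated here.

Section II sets up the problem, and Section III states the theorems. Section IV discusses the regret assumption, and Section V concludes. The whole proof of the main result is Appendix A.

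## II. Problem Formulation

### A. Multi-armed bandit problem

There are $K\ge2$ arms and $T$ rounds. In round $t$, arm $a$ has a random reward $X_t(a)\in[0,1]$, and the victim pulls an arm $a_t$. In [1] the mean rewards obey a variation budget $V_T$. This budget affects the bounds only through the victim's choice of batch size, so we impose no condition on it.

### B. Reward attack

The attacker fixes a target arm $a^\dagger$. After seeing $a_t$ and $X_t(a_t)$, it shows the victim a reward $\tilde X_t(a_t)\in[0,1]$ instead. We call a round with $a_t\ne a^\dagger$ a *miss*. The number of misses, the number of target pulls and the attack cost are

$$N=\sum_{t=1}^T\mathbf 1[a_t\ne a^\dagger],\qquad N_{\mathcal T}(a^\dagger)=T-N,\qquad C_T=\sum_{t=1}^T\bigl|\tilde X_t(a_t)-X_t(a_t)\bigr|.$$

Fix $\alpha\in[\frac12,1)$ and $\epsilon<1-\alpha$, and put $p=\alpha+\epsilon$. The proofs in [1] integrate $x^{p-1}$ from $0$, so $p>0$ is understood there. We allow every $p\in(0,1)$.

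The attacks of [1] keep a positive integer counter $k_t$, written $\tilde t$ there, and set

$$\tilde X_t(a)=\begin{cases}\max\{k_t^{\,p-1},\,X_t(a)\}, & a=a^\dagger,\\ 0,& a\ne a^\dagger.\end{cases}\tag{1}$$

There are two rules for the counter.

- **Batch reset** [1, Algorithm 2]: $k_t$ is the position of round $t$ in the victim's current batch.
- **Miss reset** [1, Algorithm 3]: $k_t=k$ at the $k$-th pull of an unbroken run of target pulls, and $k_t=1$ at a miss.

The convention that the counter already equals $1$ in the round of a miss is stated in [1, Section III-C].

## III. Attack

### A. Non-stationary Victim Algorithm

The victim divides the horizon into consecutive batches $\mathcal T_1,\dots,\mathcal T_m$ of lengths $\Delta_1,\dots,\Delta_m$, and restarts in each. With *fixed batches*, every length equals some $\Delta\le T$, except that the last may be shorter. Then $m=\lceil T/\Delta\rceil\le 2T/\Delta$. With *non-fixed batches*, the lengths are arbitrary and we write $\delta=\min_j\Delta_j$.

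The only assumption on the victim is that its static regret in each batch, measured on the manipulated rewards (1), is $O(\Delta_j^\alpha)$. That is, for some constant $M_0$,

$$R_j:=\mathbb E\Bigl[\max_a\sum_{t\in\mathcal T_j}\tilde X_t(a)-\sum_{t\in\mathcal T_j}\tilde X_t(a_t)\Bigr]\le M_0\Delta_j^{\alpha}.\tag{2}$$

This is the assumption of [1], as used in its equation (6) and its Appendices B and C. For fixed batches we need only the weaker bound $R_j\le M_0\Delta^\alpha$.

The theorems of [1] assert their bounds for some constant $M$. Throughout, we take $M=M_0+1$. We keep the theorem numbers of [1].

### B. Attack Scenario I

Here the batches are fixed and the attacker knows them.

**Theorem III.1.** *With fixed batches and assumption (2), the batch-reset attack satisfies*

$$\mathbb E[N_{\mathcal T}(a^\dagger)]\ge T-2MT\Delta^{-\epsilon},\qquad \mathbb E[C_T]\le 2MT\Delta^{-\epsilon}+\frac{2}{p}\,T\Delta^{p-1}.$$

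Both bounds in [1] have an additional error term $\frac2pT\Delta^{-p}$, which is therefore unnecessary. If $\epsilon>0$ and $\Delta\to\infty$, the expected number of misses and the expected cost are both $o(T)$.

### C. Attack Scenario II

Here the batches are fixed but unknown to the attacker.

**Theorem III.2.** *With fixed batches and assumption (2), the miss-reset attack satisfies*

$$\mathbb E[N_{\mathcal T}(a^\dagger)]\ge T-2MT\Delta^{\alpha-1},$$

$$\mathbb E[C_T]\le 2MT\Delta^{\alpha-1}+\frac{(2M)^{1-p}}{p}\,T\Delta^{(1-\alpha)(p-1)}.$$

### D. Attack Scenario III

Here the batch lengths are arbitrary and unknown to the attacker.

**Theorem III.3.** *With non-fixed batches and assumption (2), the miss-reset attack satisfies*

$$\mathbb E[N_{\mathcal T}(a^\dagger)]\ge T-MT\delta^{\alpha-1},$$

$$\mathbb E[C_T]\le MT\delta^{\alpha-1}+\frac{M^{1-p}}{p}\,T\delta^{(1-\alpha)(p-1)}.$$

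The bounds in Theorems III.2 and III.3 are those of [1]. They give sublinear cost whenever $\Delta$, respectively $\delta$, tends to infinity.

### E. Lower Bound on the Attack Cost

Call reward vectors $x_t\in[0,1]^K$ *non-anticipating* if each $x_t$ is chosen before $a_t$ is drawn, possibly depending on earlier rounds. A fixed-batch victim has the *ordinary guarantee* if, uniformly over all such rewards, all arms $a$ and all batches,

$$\mathbb E\sum_{t\in\mathcal T_j}\bigl(x_t(a)-x_t(a_t)\bigr)=O(\Delta^\alpha).$$

In particular, such a victim has static regret $O(\Delta^\alpha)$ per batch on every fixed reward sequence.

To build examples we use one published fact [8, Theorem 3.1]. Against non-anticipating rewards, *Exp3* tuned for $n$ rounds has expected regret at most $\sqrt{2nK\ln K}$ with respect to each fixed arm.

**Theorem III.4.** *There are a two-armed environment and a fixed-batch victim with the ordinary guarantee such that every attack satisfies, on every sample path,*

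$$C_T\ge\Delta^{\alpha-1}N_{\mathcal T}(a^\dagger).$$

*Hence a victim-agnostic attack with $\mathbb E[N_{\mathcal T}(a^\dagger)]=T-o(T)$ has expected cost $\Omega(T\Delta^{\alpha-1})$ on this victim.*

## IV. The Regret Assumption

Under batch reset, the vector (1) does not depend on the current action, so the ordinary guarantee supplies the regret bound we need. Under miss reset, it does depend on the current action, because $k_t=1$ at a miss. Standard regret bounds do not cover rewards chosen after the action; see [9] for a discussion of this distinction.

The usual analysis of *Exp3* therefore does not show that *Rexp3* satisfies the assumption under miss reset. We check this directly.

**Proposition IV.1.** *Let $\frac12\le p<1$. Under the miss-reset attack, Rexp3 with learning rate $\eta\in(0,1]$ satisfies*

$$R_j\le 1+\eta\Delta_j+\frac{K(3+\ln K)}{\eta}.$$

For fixed $K$ and the usual $\eta=\Theta(\Delta^{-1/2})$, this is $O(\sqrt\Delta)$. So Theorem III.2 applies to *Rexp3* with $\alpha=\frac12$ and any $\epsilon\in[0,\frac12)$.

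For general victims, (2) cannot be replaced by the ordinary guarantee.

**Proposition IV.2.** *Let $K=2$, $T=\Delta\ge4$ and $X_t(a^\dagger)=0$ for all $t$. There is a victim with the ordinary guarantee for which the miss-reset attack gives*

$$\mathbb E[N]\ge\tfrac14\,\Delta^{1-(1-\alpha)/(2-p)}.$$

This exponent exceeds $\alpha$. Thus Theorems III.2 and III.3, both here and in [1], must be read with the regret measured as in (2).

## V. Conclusion

The three attack theorems of [1] follow from two facts: every miss adds at least the current floor to the regret, and every counter value is used at most once per reset. The lower bound follows by considering a victim that stays on one arm until the attacker has paid $\Delta^\alpha$ to move it.

## Appendix

### A. Proof of Theorems III.1–III.3

**Bound the misses.** In (1) the target is the best arm in every round, and the other arms pay $0$. So $R_j$ is the expected sum of $\tilde X_t(a^\dagger)$ over the misses in batch $j$. Therefore

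$$\mathbb E\sum_{t:\,a_t\ne a^\dagger}k_t^{\,p-1}\;\le\;\sum_{j=1}^m R_j\;\le\;\begin{cases}2M_0T\Delta^{\alpha-1}&\text{for fixed batches},\\ M_0T\delta^{\alpha-1}&\text{for non-fixed batches}.\end{cases}\tag{3}$$

The two cases use $m\le2T/\Delta$ and $\Delta_j^\alpha\le\Delta_j\delta^{\alpha-1}$, respectively.

**Bound the cost.** Among the target pulls, each counter value occurs at most $r$ times, where $r=m$ under batch reset and $r=N+1$ under miss reset. Let $L>0$ be any real number with $\mathbb E[r]\le T/L$. Charge $L^{p-1}$ to every round. Only counter values $k\le L$ can need more, so on every sample path

$$\begin{aligned}\sum_{t:\,a_t=a^\dagger}k_t^{\,p-1}&\le TL^{p-1}+r\sum_{1\le k\le L}\bigl(k^{p-1}-L^{p-1}\bigr)\\ &\le TL^{p-1}+r\int_0^L\bigl(x^{p-1}-L^{p-1}\bigr)\,dx\\ &=TL^{p-1}+r\Bigl(\frac1p-1\Bigr)L^p.\end{aligned}\tag{4}$$

The second inequality holds because the integrand is nonnegative and decreasing. The last line has expectation at most $TL^{p-1}/p$. A miss costs at most $1$ and a target pull costs at most $k_t^{\,p-1}$, so

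$$\mathbb E[C_T]\le\mathbb E[N]+\frac Tp\,L^{p-1}.\tag{5}$$

**Choose $L$.**

*Scenario I.* Since $k_t^{\,p-1}\ge\Delta^{p-1}$, (3) gives $\mathbb E[N]\le2M_0T\Delta^{-\epsilon}$. Since $r\le2T/\Delta$, take $L=\Delta/2$ in (5) and use $2^{1-p}\le2$.

*Scenario II.* Since $k_t=1$ at every miss, (3) gives $\mathbb E[N]\le2M_0T\Delta^{\alpha-1}$. As $T\Delta^{\alpha-1}\ge1$, we have $\mathbb E[r]\le2MT\Delta^{\alpha-1}$. Take $L=\Delta^{1-\alpha}/(2M)$ in (5).

*Scenario III.* In the same way, $\mathbb E[N]\le M_0T\delta^{\alpha-1}$ and $\mathbb E[r]\le MT\delta^{\alpha-1}$. Take $L=\delta^{1-\alpha}/M$ in (5). ∎

### B. Proof of Theorem III.4

Let $a^\dagger$ always pay $\frac12$, and let the other arm $a'$ always pay $1$. In each batch, the victim pulls $a'$ until the sum of the shortfalls $1-(\text{observed reward})$ exceeds $\Delta^\alpha$. It then runs *Exp3* for the rest of the batch.

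On any rewards in $[0,1]$, the regret of the first phase is at most its total shortfall, which is at most $\Delta^\alpha+1$. The second phase adds $O(\sqrt\Delta)$. So the victim has the ordinary guarantee.

In our environment, every shortfall on $a'$ is paid for by the attacker. A batch that contains a target pull therefore costs more than $\Delta^\alpha$, and it contains at most $\Delta$ target pulls. Summing over the batches proves the claim. ∎

### C. Proof of Proposition IV.1

*Rexp3* starts each batch with weights $w_a=1$ and draws arm $a$ with probability $\pi_a=(1-\eta)w_a/\sum_bw_b+\eta/K$. On observing reward $x$, it multiplies the weight of the drawn arm by $\exp(\eta x/(K\pi_a))$. Under attack, the non-target weights stay equal to $1$.

Under miss reset, $R_j$ is the expected number of misses in batch $j$. Condition on the history through the first miss of the batch, if there is one, and number the remaining rounds $t=1,\dots,n$.

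On entering round $t$, let $c_t$ be the counter, $e^{y_t}$ the target's weight and $\pi_t$ its probability. Then $c_1=1$ and $c_{t+1}-1=c_t\mathbf 1[a_t=a^\dagger]$. Put

$$u_t=\frac{K-1}{e^{y_t}+K-1},\qquad U=\mathbb E\sum_{t=1}^n u_t.$$

The sequence $y_t$ is nonnegative and nondecreasing. So $u_t$ is nonincreasing, $\pi_t\ge1/K$, and $u_t\le1-\pi_t\le u_t+\eta$. It thus suffices to prove $U\le A:=K(3+\ln K)/\eta$.

**Bound the counter.** Using $u_{t+1}\le u_t$ and $\pi_t\le1-u_t$,

$$\mathbb E[u_{t+1}(c_{t+1}-1)]\le\mathbb E[u_t(1-u_t)c_t]=\mathbb E\bigl[u_t(c_t-1)+u_t-u_t^2c_t\bigr].$$

Summing over $t$ and using $c_1=1$ gives $\mathbb E\sum_tu_t^2c_t\le U$.

**Bound the weight.** A target pull pays at least $c_t^{\,p-1}\ge c_t^{-1/2}$. Hence $y_{t+1}-y_t$ has conditional mean at least $(\eta/K)c_t^{-1/2}$. Also $y_{t+1}-y_t\le1$, so $u_t\le\min\{1,Ke^{1-y}\}$ for all $y\in[y_t,y_{t+1}]$. Therefore

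$$\frac\eta K\,\mathbb E\sum_t\sqrt{u_t/c_t}\le\mathbb E\sum_t\sqrt{u_t}\,(y_{t+1}-y_t)\le\int_0^\infty\min\bigl\{1,\sqrt{Ke^{1-y}}\bigr\}\,dy=3+\ln K.$$

By the AM–GM inequality, $3u_t\le u_t^2c_t+2\sqrt{u_t/c_t}$. The two bounds give $3U\le U+2A$, so $U\le A$. ∎

### D. Proof of Proposition IV.2

Put

$$L=\Delta^{(1-\alpha)/(2-p)}\in[1,\sqrt\Delta\,],\qquad q=\frac1{2L},\qquad H=\frac2p\,\Delta L^{p-1}.$$

In each round of its first phase, the victim pulls the non-target arm $a'$ with probability $q$, and $a^\dagger$ otherwise. The phase ends once the total reward received from $a^\dagger$ exceeds $H$, or a positive reward is received from $a'$, or the batch ends. Let $\tau$ be its last round. The victim then runs *Exp3*.

**Check the ordinary guarantee.** For non-anticipating rewards, both $x_t$ and the event $\{t\le\tau\}$ are determined before $a_t$ is drawn. The stopping rule therefore gives

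$$(1-q)\,\mathbb E\sum_{t\le\tau}x_t(a^\dagger)\le H+1,\qquad q\,\mathbb E\sum_{t\le\tau}x_t(a')\le1.$$

The expected regret of the first phase against $a^\dagger$ is thus at most

$$\frac{q(H+1)}{1-q}\le\frac{H+1}{L}\le\frac2p\,\Delta^\alpha+1.$$

Against $a'$ it is at most $1/q\le2\Delta^\alpha$. The second phase adds $O(\sqrt\Delta)$.

**Count the misses under attack.** Let $N_1$ be the number of misses in the first phase, so that $\mathbb E[N_1]=q\,\mathbb E[\tau]$. Since $q\Delta\ge1$, we have $\mathbb E[N_1+1]\le2q\Delta=\Delta/L$.

Apply the pathwise bound (4) to the first phase, with $r=N_1+1$. It shows that the expected reward received from $a^\dagger$ in this phase is at most $H/2$. Arm $a'$ always shows $0$, so Markov's inequality gives $\Pr(\tau=\Delta)\ge\frac12$. Hence $\mathbb E[N]\ge q\Delta/2=\Delta/(4L)$. ∎
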